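\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[titletoc,title]{appendix}
\usepackage{hyperref}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rbdd}{\overline{r}}
\newcommand{\pno}{\mathcal{P}(\lambda)}
\newcommand{\pois}{\mathsf{Poi}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Large Deviations of the Non-overlapping Probability for Gibbs Hard-sphere Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Place a Poisson number of spheres, with mean $\lambda$, uniformly in the $d$-dimensional unit cube or torus, and give them independent random radii of order $\lambda^{-\eta}$. Moka, Juneja and Mandjes determined, for every $\eta>0$, the large-$\lambda$ behavior of the probability that no two of the spheres overlap. We give a short and elementary proof of their entire theorem. The main step counts configurations in which exactly one pair overlaps, and turns the count into a differential inequality in the intensity. No change of measure, correlation inequality, cluster expansion or concentration bound for $U$-statistics is used. The argument also extends the exact asymptotic formula on the torus from $\eta d>5/3$ to $\eta d>3/2$, and we show that this range is optimal.
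\end{abstract}

\section{Introduction}
A Gibbs hard-sphere model is obtained from a Poisson collection of spheres by conditioning on the event that no two of them overlap. The probability $\pno$ of this event is the normalizing constant of the model. It is also the success probability of the simplest perfect sampler, which draws Poisson configurations until one of them is free of overlaps. Moka, Juneja and Mandjes \cite[Theorem~1]{MJM} found the asymptotics of $\pno$ when the intensity $\lambda$ grows and the radii shrink like $\lambda^{-\eta}$, and they based their comparison of perfect sampling algorithms on that result. This paper proves their theorem again, from first principles.

\medskip
{\em Literature Review:}
The proof in \cite{MJM} inserts the spheres one at a time under an importance sampling measure and estimates the volume that they block. It uses order statistics of the radii, a binomial domination, Hoeffding's inequality for $U$-statistics, a truncation of the number of spheres, the FKG inequality and Cram\'er's theorem. We know of no other published proof of the whole theorem, but several classical tools apply to parts of it.

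For $\eta d=2$, the natural tool is the Poisson approximation for close pairs; see Silverman and Brown \cite{SB78}. For all $\eta d>1$, the shortest route through the literature that we know combines the inequalities of Harris \cite{Harris60} and Janson \cite{JLR90,BS89}, after both have been transferred to Poisson processes. Li and Liu \cite[Section~6.3]{LL26} carry out such a transfer of Janson's inequality by discretization. Another route is through the alternating bounds for repulsive gases of Lieb \cite{Lieb63} and Penrose \cite{Penrose63}; related bounds on the intensity are due to Stucki and Schuhmacher \cite{SS14}. General lower-tail results for geometric functionals are given by Hirsch and Willhalm \cite{HW23}.

Closest in method is the work of Perkins \cite{Perkins16}. For equal radii on the torus at small density, he estimates the conditional probability that one more sphere can be inserted, by applying inclusion--exclusion to the covered volume. Cruder one-step bounds are summed against Poisson weights in the proof of \cite[Proposition~1]{MJM}.

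\medskip
{\em Our Contributions:}
The proof below consists of three short lemmas, and it invokes none of the results just listed.
\begin{itemize}
\item Lemma~\ref{lem:count} settles all the regimes with $\eta d>1$ together, and it gives the small-radius behavior at $\eta d=1$. An inequality of this form also follows from the Harris--Janson route, so the point is its proof. We bound the \emph{difference} between the non-overlapping probabilities of $n$ and of $n+1$ spheres, by a union bound on one side and by disjoint events on the other. These bounds are linear and hold for every $n$. They can therefore be summed exactly against Poisson weights, and no truncation, discretization or conditioning on the rare event is needed.

\item Lemmas~\ref{lem:pack} and~\ref{lem:tile} settle the rest. Their ideas, a volume bound and a subdivision into cubes, are standard (see \cite[Chapter~3]{Ruelle69} for the latter), and both appear in \cite{MJM}. Here the volume bound is applied only to the spheres above a fixed size, so that one use of Markov's inequality replaces Cram\'er's theorem. The subdivision is arranged to treat the cube and the torus together.

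\item The same lemmas give somewhat more than \cite{MJM}. The exact asymptotic formula on the torus holds for $\eta d>3/2$. The rate $\delta$ at $\eta d=1$ is the same for the cube and the torus, and it satisfies $\delta\ge-\gamma m_1/2$, in the notation of Section~\ref{sec:LDR}. A separate short argument shows that $3/2$ cannot be lowered.
\end{itemize}

{\em Organization:}
The model is set up in Section~\ref{sec:prel}, and the results are stated in Section~\ref{sec:LDR}. Section~\ref{sec:con} concludes. Appendix~\ref{sec:proofs} contains the complete proofs.

\section{Preliminaries}
\label{sec:prel}
Fix an integer $d\ge1$, a constant $\eta>0$, and a random variable $R$ with $0<R\le\rbdd$ for some constant $\rbdd$. A \emph{random sphere} is an open ball whose center is uniform on $[0,1]^d$ and whose radius is an independent copy of $R/\lambda^\eta$. Two spheres $s$ and $s'$ \emph{overlap}, written $s\sim s'$, if the distance between their centers is less than the sum of their radii. Distance is Euclidean in the \emph{Euclidean-hard-sphere model} and periodic in the \emph{torus-hard-sphere model}. Statements that name neither model apply to both. Since only large $\lambda$ matters, we assume throughout that $\lambda^\eta\ge4\rbdd$.

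Let $S_1,S_2,\dots$ be independent random spheres. Let $A_n$ be the event that no two of $S_1,\dots,S_n$ overlap, and put $p_n=\pp(A_n)$. Thus $1=p_0=p_1\ge p_2\ge\cdots$. Write $\pois(t)$ for the Poisson distribution with mean $t$. If $N$ has distribution $\pois(\lambda)$ and is independent of the spheres, then $S_1,\dots,S_N$ form a marked Poisson point process (PPP) of intensity $\lambda$. Its \emph{non-overlapping probability} is
\begin{equation}
\label{eqn:def}
\pno=\sum_{n\ge0}e^{-\lambda}\frac{\lambda^n}{n!}\,p_n\;\ge\;e^{-\lambda}.
\end{equation}

\section{Large Deviations Results}
\label{sec:LDR}
Let $\gamma$ be the volume of the unit ball in $\mathbb{R}^d$. Put $\gamma'=\gamma$ for the torus model and $\gamma'=\gamma/2^d$ for the Euclidean model. Let $m_1=\ee[(R+\widehat R)^d]$, where $\widehat R$ is an independent copy of $R$. The following statement contains every assertion of \cite[Theorem~1]{MJM}.

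\begin{theorem}
\label{thm:main}
As $\lambda\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] If $\eta d>2$, then $\pno\to1$. If $\eta d=2$, then $\pno\to\exp(-\gamma m_1/2)$.
\item[(ii)] If $1<\eta d<2$, then $\lambda^{-(2-\eta d)}\log\pno\to-\gamma m_1/2$.
\item[(iii)] If $0<\eta d<1$, then $\lambda^{-1}\log\pno\to-1$.
\item[(iv)] If $\eta d=1$, then $\lambda^{-1}\log\pno$ converges to a limit $\delta$, which is the same for both models, and
\[
-\min\{1,\gamma m_1/2\}\le\delta<0.
\]
In particular, $\delta\nearrow0$ as $\gamma m_1\searrow0$. If $R\equiv\rbdd$ and $\gamma'\rbdd^d>1$, then
\[
\delta\le-\frac12\Big(1-\frac{1}{\gamma'\rbdd^d}\Big)^2 .
\]
\item[(v)] For the torus model with $3/2<\eta d<2$,
\[
\pno\exp\Big(\frac{\gamma m_1}{2}\lambda^{2-\eta d}\Big)\to1 .
\]
\end{enumerate}
\end{theorem}

In \cite{MJM}, part (v) is stated for $5/3<\eta d<2$. The next result, which is not needed for Theorem~\ref{thm:main}, shows that the range cannot be extended below the one given here.

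\begin{proposition}
\label{prop:sharp}
For the torus model with $0<\eta d\le3/2$,
\[
\liminf_{\lambda\to\infty}\Big[\pno\exp\Big(\frac{\gamma m_1}{2}\lambda^{2-\eta d}\Big)\Big]>1 .
\]
\end{proposition}

\begin{remark}
The assumption $R>0$ is also made in the proof in \cite{MJM}, and (iii) fails without it, because all the radii vanish with probability $e^{-\lambda\pp(R>0)}$. The notation $\delta\nearrow0$ in (iv) means convergence from below, along any family of laws of $R$ with $m_1\to0$. If the family is obtained by scaling down a fixed $R$, the convergence is also monotone, since shrinking spheres creates no overlaps.
\end{remark}

\section{Conclusion}
\label{sec:con}
The asymptotics of the non-overlapping probability follow from three elementary estimates: a count of single overlaps, a volume bound, and a subdivision into cubes. The first of these uses only the mean and the maximal probability that a random sphere overlaps another one. It therefore applies unchanged to other shapes and to non-uniform centers.

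\begin{appendices}
\section{Proofs}
\label{sec:proofs}
Define
\[
a=\pp(S_1\sim S_2)\qquad\text{and}\qquad b=\gamma(2\rbdd)^d\lambda^{-\eta d}.
\]
Two spheres can overlap only if their centers are within distance $2\rbdd\lambda^{-\eta}$. Hence a random sphere overlaps any given sphere of the model with probability at most $b$.

\begin{lemma}[Counting]
\label{lem:count}
We have $\;0\le\log\pno+\frac12a\lambda^2\le\frac23b^2\lambda^3$.
\end{lemma}

\begin{proof}
We first show that, for every $n\ge0$,
\begin{equation}
\label{eqn:step}
a\,n\,p_{n-1}-2b^2\,n(n-1)\,p_{n-2}\;\le\;p_n-p_{n+1}\;\le\;a\,n\,p_{n-1},
\end{equation}
where a term with a zero coefficient is read as zero. This is trivial for $n=0$, so let $n\ge1$. Note that $p_n-p_{n+1}=\pp(A_n\setminus A_{n+1})$.

\smallskip\noindent
{\bf Upper Bound:} On $A_n\setminus A_{n+1}$ there is an $i\le n$ such that $S_i\sim S_{n+1}$ and no two of the other $n-1$ spheres overlap. For each $i$, this has probability $a\,p_{n-1}$ by independence.

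\smallskip\noindent
{\bf Lower Bound:} For $i\le n$, let $E_i$ be the event that $\{S_i,S_{n+1}\}$ is the \emph{only} overlapping pair among $S_1,\dots,S_{n+1}$. These $n$ events are disjoint, equally likely, and contained in $A_n\setminus A_{n+1}$. Condition on $S_1,\dots,S_{n-1}$, and suppose that $A_{n-1}$ holds. Then $E_n$ occurs if $S_n\sim S_{n+1}$ and none of the $2(n-1)$ events
\[
S_j\sim S_n\sim S_{n+1},\qquad S_j\sim S_{n+1}\sim S_n\qquad(j\le n-1)
\]
occurs. Each of these has conditional probability at most $b^2$, as one sees by revealing its two new spheres in the order written. Hence $\pp(E_n)\ge p_{n-1}\big(a-2(n-1)b^2\big)$. Multiplying by $n$ and using $p_{n-1}\le p_{n-2}$ proves \eqref{eqn:step}.

\smallskip
Now keep the law of the spheres fixed and vary only their mean number. Put
\[
F(t)=\sum_{n\ge0}e^{-t}\frac{t^n}{n!}\,p_n,\qquad\text{so that}\qquad
-F'(t)=\sum_{n\ge0}e^{-t}\frac{t^n}{n!}\,(p_n-p_{n+1}).
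\]
Termwise differentiation is valid because $0\le p_n\le1$. Multiply \eqref{eqn:step} by $e^{-t}t^n/n!$ and sum over $n$. For $t\ge0$ this gives
\[
(at-2b^2t^2)\,F(t)\le-F'(t)\le at\,F(t).
\]
Divide by $F(t)>0$ and integrate over $[0,\lambda]$, using $F(0)=1$ and $F(\lambda)=\pno$.
\end{proof}

\begin{lemma}[Packing]
\label{lem:pack}
For all $0<\epsilon\le\rbdd$ and $\theta>0$,
\[
\frac1\lambda\log\pno\le\frac{\theta\,\lambda^{\eta d-1}}{\gamma'\epsilon^d}-(1-e^{-\theta})\,\pp(R\ge\epsilon).
\]
\end{lemma}

\begin{proof}
A sphere of radius $r\le1/2$ covers a volume of at least $\gamma'r^d$ in $[0,1]^d$. In the Euclidean model, this is because the cube contains the orthant of the sphere that points away from the nearer face in every coordinate. The number $K$ of spheres with radius at least $\epsilon\lambda^{-\eta}$ has distribution $\pois(\lambda\pp(R\ge\epsilon))$. If there is no overlap, then $K\le k:=\lambda^{\eta d}/(\gamma'\epsilon^d)$. By Markov's inequality,
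\[
\pno\le e^{\theta k}\,\ee\big[e^{-\theta K}\big]=\exp\big(\theta k-\lambda(1-e^{-\theta})\pp(R\ge\epsilon)\big).\qedhere
\]
\end{proof}

For $\ell>0$, consider a unit-intensity PPP on $[0,\ell]^d$ whose radii are independent copies of $R$. Let $Q(\ell)$ be its non-overlapping probability for the Euclidean distance. The function $Q$ is non-increasing. Moreover $e^{-\ell^d}\le Q(\ell)<1$, because the cube is empty with probability $e^{-\ell^d}$ and contains an overlapping pair with positive probability.

\begin{lemma}[Subdivision]
\label{lem:tile}
Let $\eta d=1$ and $L=\lambda^{1/d}$. For every $\ell>0$,
\[
e^{-2d\rbdd L^{d-1}}Q(L)\le\pno\le Q(\ell)^{\lfloor L/\ell\rfloor^d}.
\]
\end{lemma}

\begin{proof}
Scale all lengths by $L=\lambda^\eta$. The process becomes a unit-intensity PPP on $[0,L]^d$ with radii distributed as $R$. This cube contains $\lfloor L/\ell\rfloor^d$ cubes of side $\ell$ with disjoint interiors, and these carry independent processes. A Euclidean overlap inside any of them is an overlap in both models, which gives the upper bound.

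For the lower bound, suppose that all the centers lie in $[0,L-2\rbdd]^d$ and that there is no Euclidean overlap. Then there is no overlap across the periodic boundary either. This event has probability $e^{-(L^d-(L-2\rbdd)^d)}Q(L-2\rbdd)\ge e^{-2d\rbdd L^{d-1}}Q(L)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Given $S_1$ and the radius of $S_2$, the two spheres overlap when the center of $S_2$ falls in a ball around that of $S_1$, whose radius is the sum of the two radii. This sum is at most $2\rbdd\lambda^{-\eta}\le1/2$, so $a=\gamma m_1\lambda^{-\eta d}$ on the torus. In the Euclidean model, the ball can leave the cube only if the center of $S_1$ is within $2\rbdd\lambda^{-\eta}$ of the boundary. That event is independent of the radii and has probability at most $4d\rbdd\lambda^{-\eta}$, so
\[
(1-4d\rbdd\lambda^{-\eta})\,\gamma m_1\lambda^{-\eta d}\le a\le\gamma m_1\lambda^{-\eta d}.
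\]
Lemma~\ref{lem:count} now gives, for every $\eta>0$,
\begin{equation}
\label{eqn:main}
0\le\log\pno+\frac{\gamma m_1}{2}\lambda^{2-\eta d}\le\lambda^{2-\eta d}\big(c_1\lambda^{1-\eta d}+c_2\lambda^{-\eta}\big).
\end{equation}
Here $c_1=\frac23\gamma^2(2\rbdd)^{2d}$, while $c_2=0$ for the torus model and $c_2=2d\rbdd\gamma m_1$ for the Euclidean model.

\medskip\noindent
{\bf Case $\boldsymbol{\eta d>1}$.} The bracket in \eqref{eqn:main} tends to $0$. Hence $\log\pno=-\big(\gamma m_1/2+o(1)\big)\lambda^{2-\eta d}$, which proves (i) and (ii). On the torus, the right side of \eqref{eqn:main} equals $c_1\lambda^{3-2\eta d}$. This tends to $0$ when $\eta d>3/2$, which proves (v).

\medskip\noindent
{\bf Case $\boldsymbol{\eta d<1}$.} By Lemma~\ref{lem:pack},
\[
\limsup_{\lambda\to\infty}\frac1\lambda\log\pno\le-(1-e^{-\theta})\,\pp(R\ge\epsilon).
\]
The right side tends to $-1$ as $\theta\to\infty$ and $\epsilon\to0$. Since $\pno\ge e^{-\lambda}$ by \eqref{eqn:def}, part (iii) follows.

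\medskip\noindent
{\bf Case $\boldsymbol{\eta d=1}$.} Define $\delta=\inf_{\ell>0}\ell^{-d}\log Q(\ell)$. This number does not depend on the model, and $-1\le\delta<0$ because $e^{-\ell^d}\le Q(\ell)<1$. By Lemma~\ref{lem:tile}, for every $\ell>0$,
\[
\delta-\frac{2d\rbdd}{L}\le\frac1\lambda\log\pno\le\frac{\lfloor L/\ell\rfloor^d}{L^d}\log Q(\ell).
\]
Let $\lambda=L^d\to\infty$, and then take the infimum over $\ell$. This shows that $\lambda^{-1}\log\pno\to\delta$. The left inequality in \eqref{eqn:main} gives $\delta\ge-\gamma m_1/2$.

Finally, suppose that $R\equiv\rbdd$ and that $\theta:=1-1/(\gamma'\rbdd^d)$ is positive. Lemma~\ref{lem:pack}, with this $\theta$ and with $\epsilon=\rbdd$, gives
\[
\delta\le\theta(1-\theta)-(1-e^{-\theta})\le-\theta^2/2,
\]
since $e^{-\theta}\le1-\theta+\theta^2/2$. This proves (iv) and completes the proof of the theorem.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
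On the torus, a random sphere overlaps any given sphere with probability at least $c:=\gamma\,\ee[R^d]\lambda^{-\eta d}$. For $n\ge1$, the union bound and symmetry give
\begin{align*}
p_n-p_{n+1}&\le n\,\pp(A_n,\ S_n\sim S_{n+1})\\
&=n\big[a\,p_{n-1}-\pp(A_{n-1}\setminus A_n,\ S_n\sim S_{n+1})\big]\\
&\le n\big[a\,p_{n-1}-c\,(p_{n-1}-p_n)\big].
\end{align*}
Summing against Poisson weights as in Lemma~\ref{lem:count}, we get $-F'(t)\le atF(t)+ctF'(t)$. Hence, for $0\le t\le\lambda$,
\[
\frac{F'(t)}{F(t)}+at\ge\frac{ac\,t^2}{1+ct}\ge\frac{ac\,t^2}{1+c\lambda}.
\]
Integrating over $[0,\lambda]$ and using $a=\gamma m_1\lambda^{-\eta d}$ yields
\[
\log\pno+\frac{\gamma m_1}{2}\lambda^{2-\eta d}\ge\frac{ac\,\lambda^3}{3(1+c\lambda)} .
\]
The right side is of exact order $\lambda^{\min\{3-2\eta d,\;2-\eta d\}}$, so it stays bounded away from zero when $\eta d\le3/2$.\qed
\end{appendices}

\end{document}
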